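\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Sys}{\mathfrak{S}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Int}{\operatorname{int}}

\begin{document}

\title{Generic Completeness of Control Closure Certificates for
Polynomial Systems with Quantized Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Generic Completeness of Control Closure Certificates}
\institute{}
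\maketitle

\begin{abstract}
This paper proves a completeness theorem for control closure certificates
(C$^3$s) that assumes neither robustness nor controllability.
We consider discrete-time polynomial control systems of any fixed dimension
and degree, on compact state sets; one scalar input suffices.
For all systems outside a null set, and all $\omega$-regular specifications
with open semialgebraic guards defined over the rationals, three properties
are equivalent: the specification can be met with finitely many rational
input values; it can be met under small disturbances; and it has a polynomial
C$^3$ over a finite, possibly larger, set of rational inputs.
In particular, the time between accepting visits can then be kept bounded.
We also treat arbitrary semialgebraic labelings.
Given a labeling and a finite input set $K$, every system outside a proper
algebraic subset has a finite abstraction that contains all traces with inputs
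in $K$, and whose traces are all realized exactly by inputs within a prescribed
distance of $K$.
For rational data this gives an algorithm that either rules out every controller
with inputs in $K$ or returns a certificate with nearby inputs.
No algorithm does so for all polynomial systems.
The key step uses complex algebraic dynamics to show that generic systems are
locally controllable at bounded intervals along every quantized trajectory.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study when the search for a control closure certificate can succeed.
Closure certificates~\cite{mtz} express transition invariants~\cite{pr} by
real-valued functions, in the way that barrier certificates~\cite{pj} express
state invariants.
Murali, Oumer and Zamani~\cite{ccc} adapted them to controller synthesis for
$\omega$-regular specifications.
Their computational method takes a polynomial system, restricts its inputs to a
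finite set, and raises the degree of a polynomial template until a certificate
appears.
This is sound, but it leaves open whether a realizable specification has a
polynomial certificate at all.
We show that for almost every polynomial system it does, provided that the
specification has open guards, that it can be met with finitely many rational
inputs, and that this set of inputs may be refined.

\noindent\textbf{Growing gaps.}
One obstacle is identified in~\cite[Lemma~2]{ccc}.
A trajectory may visit a set infinitely often with longer and longer gaps
between visits, and no bounded function with a fixed decrement can rank such a
trajectory.
This motivated the certificates with lookaheads and counters in~\cite{ccc}.
In synthesis, however, we get to choose the trajectory, so the question is
whether growing gaps can be \emph{forced}.
They can (cf.\ Section~\ref{subsec:gaps}), but under the conditions above this
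happens only for a null set of systems.

\noindent\textbf{Robustness as a hypothesis.}
The usual way to obtain completeness for nonlinear synthesis is to assume that
the specification can be met under disturbances in every state
direction~\cite{liu17,lsl}.
This assumption concerns the unknown controller, and it is far from automatic
when there are fewer inputs than states.
A winning trajectory may be unstable, the input may lose authority along it, and
it may come arbitrarily close to the boundaries of the labeled regions.
Moreover, there are infinitely many trajectories to consider and only finitely
many coefficients to perturb.
Our main theorem derives robustness as a conclusion.

\noindent\textbf{Our Contributions.}
Throughout, state sets are compact and labelings are semialgebraic with rational
coefficients.
\begin{itemize}
\item We fix a dimension, a degree, a labeling and a finite input set $K$.
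We prove that, outside a proper algebraic subset of systems, every trajectory
with inputs in $K$ contains, at bounded intervals, a stretch that has a
controllable linearization and avoids all label boundaries
(Theorem~\ref{thm:generic}).
This holds already among the systems $x'=F(x)+bu$ with a scalar input.
\item We deduce that, for almost every system and every specification with open
guards, realizability with quantized inputs, robust realizability, and the
existence of a polynomial C$^3$ over finitely many rational inputs are
equivalent (Theorem~\ref{thm:main}).
\item For the systems in the first item and arbitrary $\omega$-regular
specifications, we construct a finite abstraction that alters neither the
dynamics nor the labels (Theorem~\ref{thm:sandwich}).
For rational data, it yields a terminating procedure that refutes realizability
with inputs in $K$ or returns a C$^3$ with inputs near $K$
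(Theorem~\ref{thm:alg}).
\item We show by examples that neither genericity nor quantization can be
dropped from the equivalence, and that no such procedure exists for all
polynomial systems (Section~\ref{sec:cases}).
\end{itemize}

\noindent\textbf{Related works.}
Proof rules that combine invariants with ranking functions appear
in~\cite{dm,cggkz}.
The search in~\cite{cggkz} is complete relative to the existence of a polynomial
witness, which is the issue studied here.
The results in~\cite{interp,vector} extend closure certificates so that simpler
templates succeed more often.
That robustness leads to decidability goes back at least to
Fr\"anzle~\cite{franzle}.
Liu~\cite{liu17} placed a finite abstraction between a system and a version of it
with larger state disturbances, and the results in~\cite{lsl} give a robustly
complete method for deterministic B\"uchi objectives.
Exact finite abstractions exist for controllable linear systems with suitably
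aligned partitions~\cite{tp}.
The closest work is that of Liu~\cite{liu21}, who describes completeness for
general nonlinear systems as an open question.
In continuous time, he obtains it under robustness, or under local
controllability around a trajectory that realizes the specification.
We prove that a property of the latter kind holds generically, along all
quantized trajectories at once.

The use of small inputs to close up and stabilize trajectories is not new.
It underlies the control of chaos~\cite{ogy} and the inner-pair condition of
Colonius and Kliemann~\cite{ck}, and our gates in Section~\ref{subsec:gates} are
a form of it.
Sontag and Wirth~\cite{sw} showed that generic input sequences are nonsingular
for accessible analytic systems.
Here the specification dictates the sequence, so we cannot take it to be generic.
Bochi and Gourmelon~\cite{bg} treated constant inputs for generic systems that
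are linear in the state.
Theorem~\ref{thm:generic} resembles a dual of the embedding theorem of
Takens~\cite{takens}, but the local perturbations used there are unavailable in
a fixed degree.
Our proof draws on two other ideas: the anti-integrable limit of Aubry and
Abramovici~\cite{aa}, and the scarcity of invariant subvarieties of generic maps,
established for projective space by Fakhruddin~\cite{fakhruddin}.

\section{Preliminaries}
\label{sec:prelims}

We write $|\cdot|$ for the maximum norm on $\R^k$ or $\C^k$.
Balls have positive radius, and a ball is rational if its center and radius are.
For a finite set $Q$, interiors of subsets of $\R^n\times Q$ are taken in
$\R^n\times Q$.
First-order formulas over the real field define semialgebraic sets, and sentences
with rational coefficients are decidable~\cite{bpr}.
We also use the following standard facts about complex algebraic
sets~\cite{mumford}.
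A set is \emph{constructible} if it is a Boolean combination of algebraic sets.
\begin{itemize}
\item[(F1)] Descending chains of algebraic sets stabilize.
An algebraic set has finitely many irreducible components.
An irreducible set covered by finitely many algebraic sets lies in one of them,
and its proper algebraic subsets have smaller dimension.
\item[(F2)] Polynomial images of algebraic sets are constructible.
The Euclidean closure of a constructible set is algebraic.
A constructible subset of $\C^k$ either lies in a proper algebraic subset or
contains the complement of one.
\item[(F3)] Compact algebraic subsets of $\C^k$ are finite.
Polynomial maps with finite fibers preserve dimension.
\end{itemize}

\subsection{Discrete-time Control Systems}
\label{subsec:systems}

A control system $\Sys=(\Xx,\Xx_0,U,f)$ consists of a compact semialgebraic state
set $\Xx\subseteq\R^n$, a compact initial set $\Xx_0\subseteq\Xx$, a nonempty
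bounded open input set $U\subseteq\R^m$, and a polynomial map
$f:\R^n\times\R^m\to\R^n$, where $n,m\geq 1$.
We do not assume that $\Xx$ is invariant; staying in $\Xx$ is part of the task.

A \emph{trajectory} is a finite or infinite sequence $x_0,u_0,x_1,u_1,\ldots$
with $x_{t+1}=f(x_t,u_t)$, and its length is its number of inputs.
It is a $W$-trajectory if its inputs lie in the set $W$, and it is \emph{in}
$\Xx$ if its states lie in $\Xx$.
A \emph{window} is a trajectory of length $n$.
We identify a window with the pair $(x,w)$ of its first state and its $n$ inputs,
and write $\varphi_t(x,w)$ for its state at time $t$.

A labeling is a map $\Ll:\Xx\to\Sigma$ to a finite alphabet whose fibers are
semialgebraic sets defined with rational coefficients.
Let $h$ be the product of the nonzero polynomials in these definitions.
Then $h\neq 0$, and
\begin{equation}
x\in\Xx,\ h(x)\neq 0\quad\Longrightarrow\quad x\in\Int\Ll^{-1}(\Ll(x)).
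\label{eq:h}
\end{equation}
The trace of an infinite trajectory in $\Xx$ is the word
$\Ll(x_0)\Ll(x_1)\cdots$.
We write $\Tr_W(x)$ for the set of traces of infinite $W$-trajectories in $\Xx$
from $x$.

\subsection{B\"uchi Automata and Products}
\label{subsec:automata}

A specification is a nondeterministic B\"uchi automaton
$\Aa=(\Sigma,Q,q_0,\delta,Acc)$ with $\delta\subseteq Q\times\Sigma\times Q$.
Such automata express all $\omega$-regular languages, including those given by
parity automata.
The \emph{guards} of $\Aa$ are the sets
$G_{q,q'}=\{x\in\Xx\mid(q,\Ll(x),q')\in\delta\}$.
We call $\Aa$ \emph{open} if all guards are open in $\R^n$.
For example, take an LTL formula built from strict polynomial inequalities with
$\wedge$, $\vee$, next, until and release, and add the requirement to stay in
$\Int\Xx$.
The usual translation gives an open automaton.

Let $S=\Xx\times Q$ and $S_0=\Xx_0\times\{q_0\}$.
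A state $(x,q)\in S$ is accepting if $q\in Acc$.
There is a \emph{step} with input $u$ from $(x,q)$ to $(f(x,u),q')$ if
$x\in G_{q,q'}$ and $f(x,u)\in\Xx$.
A $W$-\emph{run} is a sequence of steps with inputs in $W$, and it is accepting
if it has infinitely many accepting states.
An input sequence \emph{wins} from $x$ if it is the input sequence of an accepting
run from $(x,q_0)$.
Equivalently, its trajectory stays in $\Xx$ and $\Aa$ accepts the trace.

\subsection{Control Closure Certificates}
\label{subsec:ccc}

We use the following variant of the certificate for recurrence
in~\cite[Definition~5]{ccc}.
It has neither a counter nor a lookahead.

\begin{definition}
\label{def:ccc}
Consider a set $W\subseteq U$, functions $\Tt,\Cc:S\times S\to\R$, and a bounded
function $\Vv:S\to\R$.
A step from $s$ to $s'$ is \emph{selected} if its input lies in $W$ and
$\Cc(s,s')\geq 0$.
A state $s$ is \emph{covered} if $s\in S_0$ or $\Tt(s_0,s)\geq 0$ for some
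$s_0\in S_0$.
The functions form a \emph{C$^3$ over $W$} if every covered state has a selected
step, and for every selected step from $s$ to $s'$ and all $y\in S$:
\begin{align}
&\Tt(s,s')\geq 0,\label{eq:c1}\\
&\big(\Tt(s',y)\geq 0\big)\implies\big(\Tt(s,y)\geq 0\big),\label{eq:c2}\\
&\big(s\text{ is covered and not accepting}\big)\implies
 \big(\Vv(s')\leq\Vv(s)-1\big).\label{eq:c3}
\end{align}
The C$^3$ is polynomial (resp.\ semialgebraic) if its functions are so for each
choice of automaton states.
\end{definition}

This differs from~\cite[Definition~5]{ccc} in three ways.
The ranking function is separate from $\Tt$, as in the later definitions
of~\cite{ccc}.
A step is required only at covered states, since $\Xx$ need not be invariant.
Finally, steps are selected by their own function $\Cc$.
The reason is that $\Tt$ relates any two states on a cycle, and so it would also
select shortcuts that skip the accepting states.

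\begin{lemma}
\label{lem:sound}
Given a C$^3$, every run of selected steps from $S_0$ can be continued forever,
and it never has more than $\sup\Vv-\inf\Vv$ consecutive non-accepting states.
\end{lemma}
\begin{proof}
Let $s_0,\ldots,s_t$ be such a run.
By \eqref{eq:c1}, \eqref{eq:c2} and backward induction, $\Tt(s_i,s_t)\geq 0$ for
all $i<t$.
So $s_t$ is covered and has a selected step.
The bound follows from \eqref{eq:c3}.
\qed
\end{proof}

\subsection{Problem Statement}
\label{subsec:problem}

An input sequence is \emph{quantized} if it takes finitely many values, all in
$U\cap\Q^m$.
A \emph{limit} of a sequence $(u_t)_t$ is a pointwise limit of its shifts
$(u_{\tau_i+t})_t$ along some times $\tau_i\to\infty$.
The specification is \emph{robustly realizable} if there are $\varepsilon>0$ and
a controller $\kappa$, mapping finite state histories to $U$, such that every
sequence with $x_0\in\Xx_0$ and
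\[
|x_{t+1}-f(x_t,\kappa(x_0,\ldots,x_t))|\leq\varepsilon\qquad(t\in\N)
\]
stays in $\Xx$ and has an accepted trace.

A \emph{family of degree} $d\geq 1$ is a finite-dimensional real vector space
$\Ff$ of polynomial maps $\R^n\times\R^m\to\R^n$ of degree at most $d$ in $x$,
which contains all maps
\begin{equation}
(x,u)\mapsto F(x)+b\,u[1],\qquad\deg F\leq d,\quad b\in\R^n.
\label{eq:family}
\end{equation}
Here $u[1]$ is the first coordinate of $u$.
Examples are the maps \eqref{eq:family} themselves, all maps of total degree at
most $d$, and all control-affine maps of degree at most $d$ in $x$.
Our problem is to determine, for typical $f\in\Ff$, whether the existence of
winning quantized inputs implies the existence of a certificate, and whether one
can be computed.

\section{Generic Completeness of C$^3$s}
\label{sec:complete}

The goal of this section is the following result.

\begin{theorem}
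\label{thm:main}
Let $\Ff$ be a family of degree $d\geq 1$.
There is a countable union $\Ee$ of proper algebraic subsets of $\Ff$, in
particular a Lebesgue null set, with the following property.
For every control system $\Sys=(\Xx,\Xx_0,U,f)$ with $f\in\Ff\setminus\Ee$, every
labeling, and every open specification $\Aa$, these statements are equivalent:
\begin{itemize}
\item[(a)] From every $x_0\in\Xx_0$, some quantized input sequence wins.
\item[(b)] From every $x_0\in\Xx_0$, some sequence in $U^\omega$ that has a
quantized limit wins.
\item[(c)] The specification is robustly realizable.
\item[(d)] There is a polynomial C$^3$ with rational coefficients over a finite
set $W\subseteq U\cap\Q^m$.
\end{itemize}
\end{theorem}

In (a), the sequence and its set of values may depend on $x_0$ in any way.
No margin from the boundaries of the guards and no bound on the gaps is assumed.
Statement (b) also covers many real-valued sequences, such as those tending to
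$0$ when $0\in U$.
The proof has three parts.
We first show that quantized trajectories of generic systems contain well-behaved
windows.
We then use these windows to correct errors exactly, and finally turn the
corrections into a certificate.

\subsection{Regular Windows}
\label{subsec:regular}

In this subsection we fix a family $\Ff$, a nonzero real polynomial $h$, and a
nonempty finite set $K\subseteq\R^m$.
We allow states in $\C^n$ and maps in the complexification $\Ff_\C$ of $\Ff$.

\begin{definition}
\label{def:regular}
A window $(x,w)$ is \emph{regular} if
\[
h(\varphi_t(x,w))\neq 0\ \text{ for all }0\leq t\leq n,
\qquad\text{and}\qquad
\operatorname{rank}\frac{\partial\varphi_n}{\partial w}(x,w)=n.
\]
A labeled control system is \emph{$K$-regular} if, for some $N$, every
$K$-trajectory of length $N$ in $\Xx$ contains a regular window.
\end{definition}

Failure of regularity is an algebraic condition on $(f,x,w)$: either a product of
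values of $h$ vanishes, or all $n\times n$ minors do.
Such failures do occur in generic systems.
The next theorem says that no choice of initial state and of inputs in $K$ can
sustain them.

\begin{theorem}
\label{thm:generic}
There are $N\in\N$ and a nonzero real polynomial $P$ on $\Ff$ such that, whenever
$P(f)\neq 0$, every $K$-trajectory of $f$ of length $N$ in $\C^n$ contains a
regular window.
\end{theorem}

The idea is that the conclusion is algebraic in $f$, so it suffices to prove it
on one small open set of complex maps.
We choose strongly expanding maps, whose bounded trajectories can be inspected
directly.
They need not resemble the system that we want to control.

\begin{lemma}
\label{lem:model}
There are $R>0$ and a nonempty Euclidean open set $\Omega\subseteq\Ff_\C$ such
that every $f\in\Omega$ satisfies:
\begin{itemize}
\item[(i)] $|f(x,u)|\geq 2|x|$ for all $u\in K$ and $|x|\geq R$;
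\item[(ii)] every $K$-trajectory of length $n+1$ whose states have norm at most
$R$ begins with a regular window.
\end{itemize}
\end{lemma}
\begin{proof}
Choose reals $a_{i,j}$, for $1\leq i\leq n$ and $1\leq j\leq d$, that are distinct
and satisfy $h(a_{1,j_1},\ldots,a_{n,j_n})\neq 0$ for all $j_1,\ldots,j_n$.
This is possible because we only have to avoid the zeros of finitely many nonzero
polynomials.
Let $p_i(\zeta)=\prod_j(\zeta-a_{i,j})$.
For $z=(z_1,\ldots,z_n)$ and a large number $\lambda>0$, set
\[
\Phi(z)=\big(p_2(z_2),\ldots,p_n(z_n),p_1(z_1)\big),\qquad
g(z,u)=\lambda\Phi(z)+u[1]\,e_n,
\]
where $e_1,\ldots,e_n$ is the standard basis.
Then $g\in\Ff$ by \eqref{eq:family}.
Let $R=1+2\max|a_{i,j}|$ and $\mu=\max_{u\in K}|u|$.

For $|z|\geq R$ we have $|\Phi(z)|\geq(|z|/2)^d$.
If $\lambda\geq 2^d(3+\mu)$, it follows that $|g(z,u)|\geq 3|z|^d$ for these $z$
and all $u\in K$.
Maps in $\Ff_\C$ have degree at most $d$ in $z$, so every $f$ close to $g$
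satisfies $|f(z,u)-g(z,u)|\leq|z|^d$ for the same $z$ and $u$.
This gives (i) near $g$.

For (ii), consider the compact set
\[
\Theta=\big\{z\in\C^n\ \big|\ |z|\leq R,\ \
h(z)\,p_1'(z_1)\cdots p_n'(z_n)=0\big\}.
\]
By the choice of the $a_{i,j}$, it contains no zero of $\Phi$.
So for large $\lambda$ we have $|g(z,u)|>R$ on $\Theta\times K$.
Fix such a $\lambda$, and let $x_0,\ldots,x_{n+1}$ be the states of a
$K$-trajectory of $g$, all of norm at most $R$.
Then $x_0,\ldots,x_n\notin\Theta$, and so $h$ is nonzero at these states.
Moreover, for $t\leq n$ the matrix $J_t=\lambda D\Phi(x_t)$ maps $e_i$ to a nonzero
multiple of $e_{i-1}$ for each $i\geq 2$.
Hence, for $0\leq t<n$, the vector
\[
\frac{\partial x_n}{\partial u_t[1]}=J_{n-1}\cdots J_{t+1}\,e_n
\]
is a nonzero multiple of $e_{t+1}$.
These vectors span $\C^n$, so $g$ satisfies (ii).

Suppose that maps $f_k\to g$ violate (ii).
As $K$ is finite and the ball is compact, a subsequence of the violating
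trajectories converges to a $K$-trajectory of $g$ in the ball.
Its first window is regular.
This is a contradiction, since regularity is an open condition on $(f,x,w)$.
So a small neighborhood of $g$ serves as $\Omega$.
\qed
\end{proof}

Condition (ii) says nothing about trajectories that escape to infinity.
We handle those by following an invariant variety backward in time.

\begin{lemma}
\label{lem:transfer}
If $f\in\Ff_\C$ satisfies (i) and (ii), then for some $N$ every $K$-trajectory of
$f$ of length $N$ in $\C^n$ contains a regular window.
\end{lemma}
\begin{proof}
The windows with inputs in $K$ form the algebraic set $\C^n\times K^n$.
For $a\in K$, let
\[
\sigma_a(x,u_0,\ldots,u_{n-1})=\big(f(x,u_0),u_1,\ldots,u_{n-1},a\big).
\]
This map advances a window by one step.
Let $Z_0\subseteq\C^n\times K^n$ be the set of windows that are not regular, and
let
\[
Z_{k+1}=Z_0\cap\bigcup_{a\in K}\sigma_a^{-1}(Z_k).
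\]
Thus $Z_k$ consists of the first windows of those $K$-trajectories of length
$n+k$ that contain no regular window.
The sets $Z_k$ are algebraic and decreasing, so by (F1) they stabilize at some set
$Z$.
It suffices to show that $Z$ is empty.

Suppose that it is not.
We have $Z\subseteq\bigcup_a\sigma_a^{-1}(Z)$.
By (F1), each irreducible component of $Z$ is therefore mapped into a component of
$Z$ by some $\sigma_a$.
There are finitely many components, so we obtain a cycle of components
$Y_0,Y_1,\ldots,Y_p=Y_0$, with $p\geq1$, and inputs $a_i\in K$ such that
$\sigma_{a_i}(Y_i)\subseteq Y_{i+1}$.

By (i), each $\sigma_a$ is proper: preimages of compact sets are compact.
Its fibers are then finite by (F3), and it maps Euclidean closed sets to closed
sets.
By (F2) and (F3), $\sigma_{a_i}(Y_i)$ is an algebraic set of dimension $\dim Y_i$.
The dimensions cannot decrease along the cycle, so they are all equal.
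Irreducibility now gives $\sigma_{a_i}(Y_i)=Y_{i+1}$ for each $i$.

Consequently, we can start at a point of $Y_0$ and choose predecessors in $Z$
forever.
This produces a $K$-trajectory with states $\ldots,x_{-2},x_{-1},x_0$, all of
whose windows lie in $Z$.
By (i),
\[
|x_{-k-1}|\leq\max\{R,\ |x_{-k}|/2\},
\]
so $|x_{-k}|\leq R$ for all large $k$.
By (ii), the window that starts at $x_{-k}$ is then regular for all large $k$.
This contradicts $Z\subseteq Z_0$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:generic}]
Let $H_N$ be the set of $f\in\Ff_\C$ that have a $K$-trajectory of length $N$ in
$\C^n$ with no regular window.
It is a projection of an algebraic set, so it is constructible.
By Lemmas~\ref{lem:model} and~\ref{lem:transfer}, the complements of the sets
$H_N$ cover $\Omega$.
Since $\Omega$ has positive measure, one of these countably many complements lies
in no proper algebraic subset.
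By (F2), the corresponding $H_N$ lies in the zero set of a nonzero complex
polynomial $P_0$.
The restriction of $|P_0|^2$ to $\Ff$ is a nonzero real polynomial, which we take
as $P$.
\qed
\end{proof}

\subsection{Gates}
\label{subsec:gates}

We return to real systems.
Near a regular window, one can choose the first and the last state independently
without changing any label.

\begin{definition}
\label{def:gate}
A \emph{gate} is a triple $(A,B,v)$, where $A,B\subseteq\Xx$ are rational open
balls and $v\in\Sigma^n$, with the following property.
For all $x\in A$ and $y\in B$, some window in $\Xx$ with inputs in $U$ leads from
$x$ to $y$ and has the labels $v$ on its first $n$ states.
A window in $\Xx$ \emph{passes} the gate if it starts in $A$, ends in $B$, and has
the labels $v$ on its first $n$ states.
\end{definition}

\begin{lemma}
\label{lem:gate}
Let $(x,w)$ be a regular window in $\Xx$ with inputs in $U$.
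Then there is a gate that is passed by every window in a neighborhood of $(x,w)$.
\end{lemma}
\begin{proof}
By \eqref{eq:h}, there is an open neighborhood $O$ of $(x,w)$ whose windows are in
$\Xx$, have inputs in $U$, and have the same labels as $(x,w)$.
Let $v$ consist of the first $n$ of these labels.
The map $\Psi(x',w')=(x',\varphi_n(x',w'))$ has a surjective differential at
$(x,w)$, so $\Psi(O)$ is a neighborhood of $\Psi(x,w)$.
Choose rational open balls with $\Psi(x,w)\in A\times B\subseteq\Psi(O)$.
Then $(A,B,v)$ is a gate, and every window in $O\cap\Psi^{-1}(A\times B)$ passes
it.
\qed
\end{proof}

\subsection{Polynomial C$^3$s for Open Specifications}
\label{subsec:poly}

For $D\subseteq S$, we call a finite $U$-run $s_0,\ldots,s_\ell$ a \emph{return to}
$D$ if $s_\ell\in\Int D$ and $s_a$ is accepting for some $a<\ell$.
When $\Aa$ is open, a return to $D$ remains one after a small change of its first
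state and its inputs, with the automaton states kept fixed.
This is because all the conditions involved are open and there are finitely many
of them.

\begin{lemma}
\label{lem:poly}
Let $\Aa$ be open.
Suppose that $D$ is compact, that $S_0\subseteq D\subseteq S$, and that every state
of $D$ starts a return to $D$.
Then statements (c) and (d) of Theorem~\ref{thm:main} hold.
\end{lemma}

The proof is a compactness and approximation argument, given in
Appendix~\ref{ap:poly}.
The function $\Tt$ constructed there depends only on its second argument.
Our results therefore also apply to certificates made of a barrier function, a
ranking function and a rule for selecting inputs.
We now obtain the set $D$ from gates.

\begin{lemma}
\label{lem:return}
Let $\Aa$ be open.
Suppose that every state of $S_0$ starts an accepting $U$-run in which infinitely
many windows pass one and the same gate.
Then statements (c) and (d) of Theorem~\ref{thm:main} hold.
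\end{lemma}
\begin{proof}
Fix $s\in S_0$, such a run $(x_t,q_t)_t$ from $s$, and its gate $(A,B,v)$.
Among the times at which a passing window starts, choose $t_1$ and
$t_2\geq t_1+n$ such that $q_{t_1}=q_{t_2}=q$ and the run is in an accepting state
at some time in $[t_1,t_2)$.
Let $C\subseteq A$ be a closed ball centered at $x_{t_2}$, and let
$D_s=C\times\{q\}$.

From any $x\in C$, the gate leads to $x_{t_1+n}$ with the labels $v$.
So the automaton can make the same transitions as in the original run from time
$t_1$.
The original inputs then lead on to $(x_{t_2},q)\in\Int D_s$.
Thus every state of $D_s$ starts a return to $D_s$.

The original run up to time $t_2$ is also a return to $D_s$.
Hence every state in some compact neighborhood $D_s'\subseteq S$ of $s$ starts a
return to $D_s$.
Finitely many of the sets $D'_s$ cover $S_0$.
The union of the corresponding sets $D_s\cup D'_s$ satisfies the hypothesis of
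Lemma~\ref{lem:poly}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\Ee$ be the union of the zero sets of the polynomials $P$ of
Theorem~\ref{thm:generic}, taken over all nonempty finite $K\subseteq\Q^m$ and all
nonzero $h$ with rational coefficients.

(a)$\Rightarrow$(b).
A sequence with values in a finite set $K$ has a limit in $K^\omega$, by
compactness.

(b)$\Rightarrow$(c),(d).
Fix an accepting run from a state of $S_0$ whose inputs have a quantized limit
along times $\tau_i$.
Let $K$ be the set of values of this limit.
After passing to a subsequence, the states $x_{\tau_i}$ converge too.
The shifted trajectories then converge pointwise to an infinite $K$-trajectory in
$\Xx$.
By Theorem~\ref{thm:generic}, it has a regular window, starting at some time $j$.
By Lemma~\ref{lem:gate}, the windows of the original run that start at $\tau_i+j$
pass a common gate for all large $i$.
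So Lemma~\ref{lem:return} applies.

(c)$\Rightarrow$(a).
The set $U$ is bounded and open, and $f$ is uniformly continuous on $\Xx\times U$.
So there is a finite set $K\subseteq U\cap\Q^m$ such that each $u\in U$ has a
rounding $\bar u\in K$ with $|f(x,\bar u)-f(x,u)|\leq\varepsilon$ for all
$x\in\Xx$.
Apply the rounded outputs of the robust controller.
The rounding error is an admissible disturbance, so the resulting sequence wins.

(d)$\Rightarrow$(a) follows from Lemma~\ref{lem:sound}.
\qed
\end{proof}

\section{Computation of C$^3$s}
\label{sec:comp}

A null set can contain every map with rational coefficients, so
Theorem~\ref{thm:main} is not yet an algorithmic statement.
We now fix a finite input set $K\subseteq U$, as is done in~\cite[Section~4]{ccc}.
By Theorem~\ref{thm:generic}, the system is then $K$-regular for all $f$ outside a
single proper algebraic subset of $\Ff$.
We assume that $U$ is semialgebraic.
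The case of interest is $U=K+(-\gamma,\gamma)^m$ for an arbitrarily small
$\gamma>0$.
Specifications in this section need not be open, so they may involve equalities.

A \emph{gate cover} is a pair $(N,\Gg)$, where $\Gg$ is a finite set of gates, such
that every $K$-trajectory of length $N$ in $\Xx$ contains a window that passes a
gate in $\Gg$.

\begin{theorem}
\label{thm:sandwich}
Suppose that the system is $K$-regular.
Then there are a partition of $\Xx$ into finitely many semialgebraic cells and a
finite graph on these cells, with edges labeled by nonempty words over $\Sigma$,
such that
\begin{equation}
\Tr_K(x)\subseteq L(x)\subseteq\Tr_U(x)\qquad\text{for all }x\in\Xx.
\label{eq:sandwich}
\end{equation}
Here $L(x)$ is the set of words read along infinite paths from the cell of $x$.
If $f$, $K$ and $U$ are given by rational data, the cells and the graph are
computable.
\end{theorem}
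\begin{proof}
Take $N$ from Definition~\ref{def:regular}.
The $K$-trajectories of length $N$ in $\Xx$ form a compact set.
By Lemma~\ref{lem:gate}, each has a neighborhood whose members all contain a window
passing one fixed gate.
Hence there is a gate cover $(N,\Gg)$.
We write $g=(A_g,B_g,v_g)$ for $g\in\Gg$.

For $x\in\Xx$, let $\Next(x)$ be the set of pairs $(\alpha,g)$, with
$\alpha\in\Sigma^k$, $0\leq k\leq N$ and $g\in\Gg$, such that some $K$-trajectory of
length $k$ in $\Xx$ leads from $x$ into $A_g$ and has the labels $\alpha$ on its
first $k$ states.
The cells are the nonempty level sets of $\Next$.
They are finite in number and semialgebraic.
We draw an edge labeled $\alpha v_g$ from a cell $c$ to a cell $c'$ whenever
$(\alpha,g)\in\Next(c)$ and $B_g$ meets $c'$.

Consider an infinite $K$-trajectory in $\Xx$ from $x$.
A window starting at some time $k\leq N-n$ passes a gate in $\Gg$.
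So there is an edge from the cell of $x$ to the cell of $x_{k+n}$, labeled by the
first $k+n$ letters of the trace.
Repeating this from $x_{k+n}$ proves the first inclusion.

Conversely, consider an edge from $c$ to $c'$ labeled $\alpha v_g$, and any
$x\in c$.
A $K$-trajectory with labels $\alpha$ leads from $x$ into $A_g$.
From there the gate leads, with labels $v_g$, to a point of $B_g\cap c'$.
Thus \emph{every edge can be followed from every point of its source cell} with
inputs in $U$.
This proves the second inclusion.

For rational data, the statement that a given pair $(N,\Gg)$ is a gate cover is a
decidable first-order sentence.
We enumerate pairs until one is a gate cover, and then compute the cells and edges
by quantifier elimination.
\qed
\end{proof}

Both sides of \eqref{eq:sandwich} refer to the undisturbed system and the given
labeling.
The only slack lies in the input, which may be a single scalar.

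\begin{theorem}
\label{thm:alg}
Suppose that the system is $K$-regular, and let $\Aa$ be any specification.
Then at least one of the following holds:
\begin{itemize}
\item[1.] From some $x_0\in\Xx_0$, no sequence in $K^\omega$ wins.
\item[2.] There is a semialgebraic C$^3$ over $U$.
If $\Aa$ is open, there is also a polynomial C$^3$ over a finite subset of
$U\cap\Q^m$, and $\Aa$ is robustly realizable.
\end{itemize}
If $\Xx_0$ is semialgebraic and all data are rational, an algorithm returns a true
alternative, together with the certificates in the second case.
\end{theorem}
\begin{proof}
Let $D$ be the set of states $(x,q)$ such that $\Aa$, started in $q$, accepts some
word of $L(x)$.
It is a union of sets $c\times\{q\}$ with $c$ a cell, and it is computed by
emptiness tests for B\"uchi automata.
If $S_0\not\subseteq D$, the first alternative holds by \eqref{eq:sandwich}.

Suppose that $S_0\subseteq D$.
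For each $c\times\{q\}\subseteq D$, take an infinite path from $c$ and an accepting
run of $\Aa$ from $q$ on its word.
Cut both at a vertex of the path that comes after an accepting state.
The cell and the automaton state at the cut again lie in $D$.
Edges can be followed from every point of their source cells.
So there is a computable $M$ such that every state of $D$ starts a $U$-run of length
at most $M$ that ends in $D$ and has an accepting state before its end.

Let $I$ be the set of states from which a $U$-run of length at most $M$, possibly
zero, reaches $D$.
Every state of $I$ has a step into $I$ with input in $U$.
It also has a $U$-run inside $I$, of length at most $2M$, to an accepting state.
For $s\in I$, let $\Vv(s)$ be the least length of such a run, and let $\Vv=0$
outside $I$.
Put $\Tt(s,y)=0$ if $y\in I$.
Put $\Cc(s,s')=0$ if $s'\in I$ and either $s$ is accepting or
$\Vv(s')\leq\Vv(s)-1$.
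Let both functions be $-1$ elsewhere.
All covered states lie in $I$, and the conditions of Definition~\ref{def:ccc} hold
by construction.
The three functions are defined by first-order formulas, so they are semialgebraic.

Now let $\Aa$ be open.
Following an accepted path gives an accepting $U$-run from each state of $S_0$, and
this run passes some gate of the finite set $\Gg$ infinitely often.
Lemma~\ref{lem:return} gives robust realizability and a polynomial C$^3$ with
rational coefficients over a finite rational input set.
The conditions of Definition~\ref{def:ccc} are first-order, so such a certificate is
found by enumeration.
\qed
\end{proof}

The algorithm does not need to know $P$ or $N$.
Its answer depends only on the gate cover that it has verified, so it is correct
on every polynomial system for which it terminates.
Regularity is used only to guarantee termination.

\section{Case Studies}
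\label{sec:cases}

We examine three examples that show the role of our hypotheses.

\subsection{Forced Growing Gaps}
\label{subsec:gaps}

Let $\Xx=[-2,2]^3$, $\Xx_0=\{(1,1,1)\}$, $U=(-1,2)$, and
\[
a'=a/2,\qquad b'=2b(1-u)+ua/4,\qquad c'=b.
\]
Let $G=\{(a,b,c)\in\Int\Xx\mid 0<b<3c\}$.
The automaton has states $q_0$ and $q_1$, with $Acc=\{q_1\}$.
Its nonempty guards are the open sets
\[
G_{q_0,q_0}=G,\qquad G_{q_0,q_1}=G\cap\{b>1/2\},\qquad G_{q_1,q_0}=G\cap\{b<a\}.
\]
Apply $u=1$ and move to $q_1$ when $b>1/2$; otherwise apply $u=0$ and move to
$q_0$.
The first action sets $b$ to half the new value of $a$, and the second doubles $b$.
The run stays in $G$ and is accepting, so statement (a) holds.

Now take any accepting run, with any real inputs.
If it is in $q_1$ at time $t$, then $b_t<a_t=2^{-t}$.
The set $G$ lets $b$ grow by a factor of less than $3$ per step, and $b$ must
exceed $1/2$ before the next visit to $q_1$.
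That visit therefore comes more than $(t-1)\log_3 2$ steps later.
By Lemma~\ref{lem:sound}, there is no C$^3$ in the sense of
Definition~\ref{def:ccc}.
This quadratic system exhibits the phenomenon of~\cite[Lemma~2]{ccc} under every
winning controller.
So the exceptional set in Theorem~\ref{thm:main} cannot be omitted.

\subsection{Undecidability Without Regularity}
\label{subsec:undec}

We use the standard affine encoding of Post's correspondence problem~\cite{post}.
Consider pairs $(\alpha_i,\beta_i)$ of nonempty words over the digits $1$ and $2$.
Let $\Xx=[0,1]^6$, with states $(a,b,c)$ where $c\in\R^4$, let $\Xx_0=\{0\}$, and
let
\[
a'=u[1]\,a+u[2],\qquad b'=u[3]\,b+u[4],\qquad c'=u.
\]
Let $K$ consist of the inputs
$(10^{-|\alpha_i|},\,0.\alpha_i,\,10^{-|\beta_i|},\,0.\beta_i)$, where $|\alpha|$ is
the length of $\alpha$.
The $i$th input prepends $\alpha_i$ and $\beta_i$ to the decimal expansions of $a$
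and $b$.
The specification asks that $c\in K$ at all positive times and that $a=b$ at some
positive time.
Every winning input sequence lies in $K^\omega$, and one exists exactly when the
instance has a solution.
So, for any $U\supseteq K$, the first alternative of Theorem~\ref{thm:alg} implies
that there is no solution, and the second implies that there is one.
No algorithm can therefore return a true alternative for all polynomial systems.

\subsection{Real-valued Inputs}
\label{subsec:real}

Let $\Ff$ consist of all maps of total degree at most $2$ with $n=m=1$.
Let $\Xx=[-1,1]$ and $U=(-1,1)$, and require that $|x|<1$ forever.
For $f$ close to $2x+u^2$, we have $\partial f/\partial x\geq 3/2$ on $\Xx\times U$,
and the minimum $\psi(x)=\min_{u\in U}f(x,u)$ is attained.
The function $\psi$ is continuous and close to $2x$, so it has a fixed point $x^*$
near $0$.
From $\Xx_0=\{x^*\}$, the constant minimizing input wins.
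However, $f(x,u)-x^*\geq\frac32(x-x^*)$ for all $x\in[x^*,1]$ and $u\in U$.
After one positive disturbance, every controller fails.

Thus, on an open set of systems, (c) does not follow from the existence of winning
real inputs.
The word ``quantized'' cannot be removed from (a).

\section{Conclusion}
\label{sec:conclusion}

For almost every polynomial control system, an open $\omega$-regular specification
that can be met with quantized inputs can be met robustly and has a polynomial
C$^3$ without a counter.
For a fixed labeling and a fixed finite input set, and outside a proper algebraic
subset of systems, synthesis is solvable for all $\omega$-regular specifications up
to an arbitrarily small adjustment of the inputs.

Several questions remain.
We give no bound on $N$ in Theorem~\ref{thm:generic} or on the degree of the
certificates, and we do not show that the sum-of-squares relaxation of~\cite{ccc}
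finds them.
Also, the initial state in Section~\ref{subsec:real} depends on $f$.
We do not know whether real inputs can be allowed, in a family of fixed degree, when
the initial set and the specification are chosen before the system.

\begin{thebibliography}{99}

\bibitem{aa}
Aubry, S., Abramovici, G.: Chaotic trajectories in the standard map. The concept of
anti-integrability. Physica D \textbf{43}, 199--219 (1990)

\bibitem{bpr}
Basu, S., Pollack, R., Roy, M.F.: Algorithms in Real Algebraic Geometry, 2nd edn.
Springer (2006)

\bibitem{bg}
Bochi, J., Gourmelon, N.: Universal regular control for generic semilinear systems.
arXiv:1201.1672 (2012)

\bibitem{cggkz}
Chatterjee, K., Goharshady, A.K., Goharshady, E.K., Karrabi, M., \v{Z}ikeli\'c, D.:
Sound and complete witnesses for template-based verification of LTL properties on
polynomial programs. In: FM (2024)

\bibitem{ck}
Colonius, F., Kliemann, W.: The Dynamics of Control. Birkh\"auser (2000)

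\bibitem{dm}
Dimitrova, R., Majumdar, R.: Deductive control synthesis for alternating-time
logics. In: EMSOFT (2014)

\bibitem{fakhruddin}
Fakhruddin, N.: The algebraic dynamics of generic endomorphisms of $\mathbb{P}^n$.
Algebra \& Number Theory \textbf{8}, 587--608 (2014)

\bibitem{franzle}
Fr\"anzle, M.: Analysis of hybrid systems: An ounce of realism can save an infinity
of states. In: CSL (1999)

\bibitem{lsl}
Li, Y., Sun, Z., Liu, J.: A specification-guided framework for temporal logic control
of nonlinear systems. arXiv:2104.01385 (2021)

\bibitem{liu17}
Liu, J.: Robust abstractions for control synthesis: Robustness equals realizability
for linear-time properties. arXiv:1803.01387 (2018)

\bibitem{liu21}
Liu, J.: Closing the gap between discrete abstractions and continuous control:
Completeness via robustness and controllability. In: FORMATS (2021)

\bibitem{mumford}
Mumford, D.: Algebraic Geometry I: Complex Projective Varieties. Springer (1976)

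\bibitem{ccc}
Murali, V., Oumer, M.A., Zamani, M.: Control closure certificates.
arXiv:2508.03947 (2025)

\bibitem{mtz}
Murali, V., Trivedi, A., Zamani, M.: Closure certificates. In: HSCC (2024)

\bibitem{ogy}
Ott, E., Grebogi, C., Yorke, J.A.: Controlling chaos. Physical Review Letters
\textbf{64}, 1196--1199 (1990)

\bibitem{interp}
Oumer, M.A., Murali, V., Zamani, M.: Interpolation-inspired closure certificates.
arXiv:2602.12436 (2026)

\bibitem{vector}
Oumer, M.A., Murali, V., Zamani, M.: Vector certificates for $\omega$-regular
specifications. arXiv:2603.00379 (2026)

\bibitem{pr}
Podelski, A., Rybalchenko, A.: Transition invariants. In: LICS (2004)

\bibitem{post}
Post, E.L.: A variant of a recursively unsolvable problem. Bulletin of the American
Mathematical Society \textbf{52}, 264--268 (1946)

\bibitem{pj}
Prajna, S., Jadbabaie, A.: Safety verification of hybrid systems using barrier
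certificates. In: HSCC (2004)

\bibitem{sw}
Sontag, E.D., Wirth, F.R.: Remarks on universal nonsingular controls for
discrete-time systems. Systems \& Control Letters \textbf{33}, 81--88 (1998)

\bibitem{tp}
Tabuada, P., Pappas, G.J.: Linear time logic control of discrete-time linear systems.
IEEE Transactions on Automatic Control \textbf{51}, 1862--1877 (2006)

\bibitem{takens}
Takens, F.: Detecting strange attractors in turbulence. In: Dynamical Systems and
Turbulence, Lecture Notes in Mathematics, vol.~898. Springer (1981)

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:poly}}
\label{ap:poly}

\begin{proof}
\emph{Ranked balls.}
For each $s\in D$, choose a return $s=s_0,\ldots,s_\ell$ to $D$, with
$s_t=(x_t,q^t)$, and an index $a<\ell$ such that $s_a$ is accepting.
By openness, we may take its inputs $u_t$ to be rational.
Let $\theta_t(x,q^t)=(f(x,u_t),q^{t+1})$.
Working backward from $t=\ell$, choose closed balls $C_t\subseteq\R^n\times\{q^t\}$
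centered at $s_t$ such that $C_\ell\subseteq D$ and, for $t<\ell$,
\[
C_t\subseteq G_{q^t,q^{t+1}}\times\{q^t\},\qquad
\theta_t(C_t)\subseteq\Int C_{t+1}.
\]
By compactness, we can keep finitely many of these chains so that the sets
$\Int C_0$ cover $D$.
Let $M$ exceed all their lengths.
Give $C_t$ the rank $a-t$ if $t\leq a$, and the rank $M+\ell-t$ if $a<t<\ell$.
Then discard the last ball of each chain.

The rank falls by one from $C_t$ to $C_{t+1}$ unless $t=a$ or $t=\ell-1$.
The image of $C_{\ell-1}$ lies in $D$, which is covered by the interiors of balls of
rank less than $M$.
If $\ell-1\neq a$, the ball $C_{\ell-1}$ has rank $M+1$.

Now list all remaining balls as $C_i$, with maps $\theta_i$ and ranks $r_i$, and let
$W$ be the finite set of their inputs.
Let $E\subseteq S$ be the union of the balls, and let $E_r$ be the union of those of
rank at most $r$.
We have shown that $S_0\subseteq E$ and
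\begin{equation}
\theta_i(C_i)\subseteq\Int E\ \text{ for all }i,\qquad
\theta_i(C_i)\subseteq\Int E_{r_i-1}\ \text{ if $C_i$ is not accepting.}
\label{eq:balls}
\end{equation}
For $s\in E$, let $i(s)$ be the index of a ball of least rank that contains $s$, and
let $\theta(s)=\theta_{i(s)}(s)$.
There is a step from $s$ to $\theta(s)$ with input in $W$.

\emph{Robustness.}
The controller stores the automaton state.
At $s\in E$, it uses the input and the automaton transition of $\theta_{i(s)}$.
The sets $\theta_i(C_i)$ are compact, so for some $\varepsilon>0$ the inclusions
\eqref{eq:balls} also hold for their closed $\varepsilon$-neighborhoods.
Under disturbances of size at most $\varepsilon$, the state therefore stays in $E$,
and $r_{i(s)}$ decreases at each step from a non-accepting state.
This proves (c).

\emph{The certificate.}
We use Urysohn's lemma and the Weierstrass approximation theorem, with rational
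coefficients, on the compact sets $S$ and $S\times S$.
The set $\Gamma=\bigcup_i\theta_i(C_i)$ is a compact subset of $\Int E$.
So there is a polynomial $\Bb$ with $\Bb\geq 1/2$ on $\Gamma$ and $\Bb<0$ on
$S\setminus E$.
Put $\Tt(s,y)=\Bb(y)$.
Then \eqref{eq:c2} holds trivially, and all covered states lie in $E$.

For $0\leq r\leq\max_i r_i$, let $\Gamma_r$ be the union of the sets $\theta_i(C_i)$
over the non-accepting balls with $r_i\leq r+1$.
By \eqref{eq:balls}, it is a compact subset of $\Int E_r$.
Choose a continuous function $\chi_r:S\to[0,1]$ that equals $0$ on $\Gamma_r$ and $1$
outside $E_r$, and let $\chi=\sum_r\chi_r$.
Consider a non-accepting state $s\in E$, and let $k=r_{i(s)}$, so that $k\geq1$.
Since $s\notin E_r$ for $r<k$, we have $\chi(s)\geq k$.
Since $\theta(s)\in\Gamma_r$ for $r\geq k-1$, we have $\chi(\theta(s))\leq k-1$.
A polynomial $\Vv$ with $|\Vv-2\chi|\leq 1/4$ on $S$ thus satisfies
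$\Vv(s)-\Vv(\theta(s))\geq 3/2$.

Finally, define the continuous function
\[
\beta(s,s')=
\begin{cases}
\Bb(s')&\text{if $s$ is accepting,}\\
\min\{\Bb(s'),\ \Vv(s)-\Vv(s')-1\}&\text{otherwise,}
\end{cases}
\]
and choose a polynomial $\Cc$ with $\beta-1/2\leq\Cc\leq\beta$ on $S\times S$.
For $s\in E$ we have $\beta(s,\theta(s))\geq 1/2$, so every covered state has a
selected step.
Every selected step has $\beta\geq 0$, which gives \eqref{eq:c1} and \eqref{eq:c3}.
This proves (d).
\qed
\end{proof}

\end{document}
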